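# An Online Taut String: Optimal Competitive Ratios for Convex Optimization with Linear Ascending Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear ascending constraints, one allocation, the taut string, minimizes all $d$-separable convex costs at once. The paper studies this problem, without upper bounds on the variables, when the constraints are revealed over time. A single deterministic online policy, which does not know the cost, stays below $\mathrm e$ times the taut string in every coordinate, and the constant $\mathrm e$ is optimal. For the power cost $s^p$ with $p>1$, the optimal competitive ratio is shown to be exactly $(p-1)^{p-1}/(\zeta^{p-1}(p-\zeta))$, where $\zeta>0$ solves $\zeta=p(1-\mathrm e^{-\zeta})$. Randomization does not improve it. Both results extend to work with arbitrary release times and deadlines. This determines the competitive ratio of the single-processor speed scaling problem of Yao, Demers and Shenker, which is $1.5441\ldots$ for $p=2$ and $2.8140\ldots$ for $p=3$. Upper bounds are also given for known separable costs of degree at most $p$, and for identical parallel processors with migration in slotted time.

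## 1. Introduction

We study the following problem on time slots $t=1,\dots,n$, with convex costs $w_t$ and data $\alpha(t)\ge0$:

$$
\begin{aligned}
\text{Problem }\Pi:\quad \text{Minimize}\quad & W(x):=\sum_{t=1}^n w_t(x(t))\\
\text{subject to}\quad & x\ge 0,\qquad \sum_{t=1}^l x(t)\le\sum_{t=1}^l\alpha(t)\quad(1\le l<n),\\
&\sum_{t=1}^n x(t)=\sum_{t=1}^n\alpha(t).
\end{aligned}
$$

This is the problem surveyed by Akhil and Sundaresan [1], with the indices reversed and the upper bounds removed. An *online policy* knows $n$, but must fix $x(t)$ after seeing only $\alpha(1),\dots,\alpha(t)$. In the original order of the indices, an online policy would have no choice but $x=\alpha$.

One may read $\alpha(t)$ as work that arrives in slot $t$ and is due in slot $n$. Our policies handle a more general problem.

**Problem $\Pi_1$.** Job $j\in\{1,\dots,N\}$ has a size $\alpha_j\ge0$ and a window $I_j$, which is an interval of slots. Both are revealed at the start of the first slot of $I_j$, and jobs are numbered in order of release. An allocation $x$ is feasible if $x=\sum_jx_j$, where $x_j\ge0$ is supported on $I_j$ and has total $\alpha_j$. Minimize $W(x)$.

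Given known slot lengths $d_t>0$ and a convex function $\phi$, the *$d$-separable* objective is
$$
W_\phi(x):=\sum_{t=1}^n d_t\,\phi\big(x(t)/d_t\big).
$$
We write $W_p$ when $\phi(s)=s^p$. A policy is *$R$-competitive* if its expected cost on each fixed instance is at most $R$ times the minimum for that instance.

These problems occur in the following settings.

- A transmitter sends data that arrive over time, subject to deadlines, and its power is a convex function of its rate (Zafer and Modiano [15]).
- A device spends harvested energy, and its utility is a concave function of the power used.
- A processor of variable speed completes jobs by their deadlines and consumes power $s^p$ at speed $s$ (Yao, Demers and Shenker [14]).

The offline $d$-separable problem is well understood. Veinott [13] showed that the taut string solves $\Pi$ for every convex $\phi$. Fujishige's lexicographically optimal base [7, 8] does the same over any polymatroid, and hence for $\Pi_1$. We denote this allocation by $x^\star$. Akhil and Sundaresan [1] observed that for $\Pi$ it can be computed in linear time. However, $x^\star(t)$ depends on future data, which are unavailable in the applications above.

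The online problem has been studied mainly as speed scaling. Yao et al. [14] gave a $2^{p-1}p^p$-competitive policy. Bansal, Kimbrel and Pruhs [5] obtained the ratios $p^p$ and $2(p/(p-1))^p\mathrm e^p$. They also showed that $\mathrm e$ is the optimal deterministic ratio for the maximum speed. Bansal, Chan, Katz and Pruhs [4] improved the upper bounds for small $p$ and proved the lower bound $\mathrm e^{p-1}/p$. The table compares the best earlier bounds that we know of with the value found here.

| | Earlier lower bound | Earlier upper bound | Optimal ratio (Theorem 2) |
|---|---|---|---|
| $p=2$ | $1.359$ | about $2.4$ | $1.5441\ldots$ |
| $p=3$ | $2.463$ | about $6.7$ | $2.8140\ldots$ |
| $p\to\infty$ | $\mathrm e^{p-1}/p$ | $\sim2\mathrm e^{p+1}$ | $\sim\mathrm e^{p-1}/p$ |

We also show that much of Veinott's invariance survives online. One policy is dominated by $\mathrm e\,x^\star$ in every slot, and its competitive ratio is within a factor $4/3$ of the optimal one for every $p$ simultaneously.

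The policy combines the polymatroid greedy algorithm [8] with earliest-deadline-first scheduling. It averages over geometric scales, as in randomized doubling (see Chrobak and Kenyon-Mathieu [6]). Polymatroid water levels have been used online by Hathcock et al. [9], and majorization by Banerjee et al. [3], in models where a request is allocated when it arrives. Our lower bound follows the usual method of exhibiting a random input. Its distinctive feature is that a power of the one-sided maximal function of that input is a martingale.

Section 2 collects the facts on polymatroids that we need. Section 3 gives the algorithm and the main results, and Section 4 treats speed scaling. The proofs of the theorems are in the Appendix.

## 2. Preliminaries

A *capacity profile* is a family of functions $G_t:(0,\infty)\to[0,\infty]$ such that $G_t(\lambda)/\lambda$ is nondecreasing, $G_t(\lambda)\to0$ as $\lambda\to0$, and $G_t(\lambda)\to\infty$ as $\lambda\to\infty$. The main example is the *linear profile* $G_t(\lambda)=\lambda d_t$. The *excess* of an allocation $y$ at level $\lambda$ is
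$$
\operatorname{Ex}_y(\lambda):=\sum_t\big(y(t)-G_t(\lambda)\big)_+ .
$$

Write $[j]=\{1,\dots,j\}$ and $z(D)=\sum_{j\in D}z_j$. A vector $z$ of job sizes, with $0\le z\le\alpha$, *fits at level $\lambda$* if it can be scheduled within the windows with load at most $G_t(\lambda)$ in each slot $t$. Let $f_\lambda(A)$ be the largest value of $z(A)$ over such vectors. This number depends only on the jobs in $A$. Put $B=\alpha([N])$ and
$$
\rho_\lambda(D):=\sum_{t\in\bigcup_{j\in D}I_j}\min\{G_t(\lambda),B\}.
$$
The function $\rho_\lambda$ is nondecreasing and submodular. By the max-flow min-cut theorem, $z$ fits at level $\lambda$ if and only if $z(D)\le\rho_\lambda(D)$ for all $D$. The following facts about the reduction of a polymatroid by a vector and about the greedy algorithm are standard [8].

**Proposition 1.** *The function $f_\lambda$ is a polymatroid rank function, and*
$$
f_\lambda(A)=\min_{D\subseteq A}\{\rho_\lambda(D)+\alpha(A\setminus D)\}. \tag{1}
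$$
*The greedy vector*
$$
a_j(\lambda):=f_\lambda([j])-f_\lambda([j-1]) \tag{2}
$$
*satisfies $0\le a(\lambda)\le\alpha$ and fits at level $\lambda$.*

The function $a_j(\cdot)$ is known as soon as job $j$ is released. Let
$$
L(\lambda):=\sum_j(\alpha_j-a_j(\lambda))=B-f_\lambda([N])
$$
be the amount of work that does not fit at level $\lambda$.

**Lemma 1.** *Each $a_j(\lambda)$ is nondecreasing in $\lambda$, with limit $0$ as $\lambda\to0$ and limit $\alpha_j$ as $\lambda\to\infty$. Moreover, $L(\lambda)\le\operatorname{Ex}_y(\lambda)$ for every feasible $y$.*

*Proof.* Let $\lambda\le\mu$. Let $C$ attain the minimum in (1) for $f_\lambda([j-1])$, and let $D$ attain it for $f_\mu([j])$. Since $\rho_\lambda$ is submodular and $\rho_\mu-\rho_\lambda$ is a nondecreasing set function,
$$
\rho_\lambda(C\cup D)+\rho_\mu(C\cap D)\le\rho_\lambda(C)+\rho_\mu(D).
$$
Use $C\cup D$ in (1) for $f_\lambda([j])$, and $C\cap D$ for $f_\mu([j-1])$. As $\alpha$ is additive, we obtain
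$$
f_\lambda([j])+f_\mu([j-1])\le f_\lambda([j-1])+f_\mu([j]),
$$
that is, $a_j(\lambda)\le a_j(\mu)$. The limits follow from those of $G_t$. Finally, removing the excess of $y$ from each slot leaves a vector that fits at level $\lambda$. ∎

Formally, we define $x^\star$ as the minimizer of $W_2$.

**Lemma 2.** *For the linear profile, $L(\lambda)=\operatorname{Ex}_{x^\star}(\lambda)$. If $I_j$ contains a slot with $x^\star(t)\le\lambda d_t$, then $a_j(\lambda)=\alpha_j$.*

*Proof.* Let $O=\{t:x^\star(t)>\lambda d_t\}$ and $D=\{j:I_j\subseteq O\}$. In a schedule for $x^\star$, a job outside $D$ does no work in $O$, since moving a little of that work out of $O$ would decrease $W_2$. Hence $\alpha(D)=\sum_{t\in O}x^\star(t)$, and (1) gives $L(\lambda)\ge\operatorname{Ex}_{x^\star}(\lambda)$. Lemma 1 gives the reverse inequality.

The jobs outside $D$ fit entirely in the slots outside $O$, which the jobs in $D$ cannot use. Thus $f_\lambda(A)=f_\lambda(A\cap D)+\alpha(A\setminus D)$ for all $A$, and the second claim follows. ∎

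We shall use the following observation. On a bounded interval $[0,b]$, a continuous convex $\phi$ with $\phi(0)=0$ is a uniform limit of functions
$$
s\mapsto b_0s+\sum_ib_i(s-\lambda_i)_+,\qquad b_0\in\mathbb R,\quad b_i,\lambda_i>0. \tag{3}
$$
All feasible allocations have the same total. Lemmas 1 and 2 therefore recover the known fact that $x^\star$ minimizes every such $W_\phi$.

## 3. The Algorithm and the Main Results

The algorithm simulates one machine for each level $\mu>0$. Machine $\mu$ receives the work that the greedy vector accepts at level $\mu$ but not at level $\mu/K$. The allocation is a weighted sum of the outputs of the machines.

**Algorithm 1.** The parameters are a capacity profile $G$ and a number $K>1$. Put $c=1/\ln K$. In slot $t$:

1. For each newly released job $j$, compute the function $a_j(\cdot)$ in (2).
2. For every $\mu>0$, give machine $\mu$ a copy of job $j$ with window $I_j$ and size
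$$z_j(\mu):=a_j(\mu)-a_j(\mu/K).$$
3. Machine $\mu$ performs as much of its pending work as the capacity $G_t(\mu)$ allows, earliest deadline first (EDF), with ties broken by index. Let $x_j^\mu(t)$ be the work it does on job $j$.
4. Output $x(t)=\sum_jx_j(t)$, where
$$x_j(t):=c\int_0^\infty x_j^\mu(t)\,\frac{d\mu}{\mu}.\qquad\square$$

The output is always feasible (Lemma 3 of the Appendix).

For the linear profile, the continuum of machines has a finite description. Let $x^{(j)}$ be the offline solution for the first $j$ jobs, which for $\Pi$ is a taut string. Lemma 2 gives
$$
a_j=\alpha_j-\operatorname{Ex}_{x^{(j)}}+\operatorname{Ex}_{x^{(j-1)}},
$$
a piecewise linear function with at most $2n$ breakpoints. If $Z_k(\mu)$ is the work given to machine $\mu$ in slot $k$, its backlog after slot $t$ is $\max_{l\le t}\big(\sum_{k=l}^t(Z_k(\mu)-\mu d_k)\big)_+$. Its output is thus piecewise linear in $\mu$, with polynomially many pieces. So $x(t)$ can be found with polynomially many arithmetic operations and logarithms.

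Our first result is the online counterpart of Veinott's theorem.

**Theorem 1.** *Run Algorithm 1 on an instance of $\Pi_1$ with the linear profile and $K=\mathrm e$.*

*(a) In every slot, $x(t)\le\mathrm e\,x^\star(t)$.*

*(b) For every continuous convex $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=0$,*
$$
W_\phi(x)\le\int_0^1\mathrm e^{-\theta}\,W_\phi(\mathrm e^\theta x^\star)\,d\theta\le\mathrm e^{-1}W_\phi(\mathrm e\,x^\star).
$$

*(c) If $C<\mathrm e$, no online policy for $\Pi$ guarantees $W_p(x)\le W_p(Cx^\star)$ for all $p>1$, even in expectation. In particular, the constant in (a) is optimal.*

Taking $\phi=-U$ in (b) shows that the same allocation earns at least a fraction $1-1/\mathrm e$ of the optimal utility, for every continuous, concave, nondecreasing $U$ with $U(0)=0$.

For a power cost, a suitable $K$ makes the algorithm exactly optimal. Given $p>1$, let $\zeta$ be the unique positive root of $\zeta=p(1-\mathrm e^{-\zeta})$, and put $K_p=\mathrm e^{\zeta/(p-1)}$. Then $K=K_p$ satisfies
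$$
\frac{p}{p-1}\big(1-K^{1-p}\big)=\ln K. \tag{4}
$$
Define
$$
R_p:=\frac1p\Big(\frac{K_p}{\ln K_p}\Big)^{p-1}=\frac{(p-1)^{p-1}}{\zeta^{p-1}(p-\zeta)}.
$$

**Theorem 2.** *Let $p>1$ and let the objective be $W_p$.*

*(a) With the linear profile and $K=K_p$, Algorithm 1 is $R_p$-competitive for $\Pi_1$.*

*(b) If $R<R_p$, no deterministic or randomized online policy is $R$-competitive for $\Pi$ for all $n$, even when all slots have the same length.*

The algorithm also applies to objectives that are not $d$-separable. Call a convex function $w:[0,\infty)\to[0,\infty)$ a *cost of degree at most $p$* if $w(0)=0$, $w\not\equiv0$, $w$ is differentiable on $(0,\infty)$, and $w'(s)/s^{p-1}$ is nonincreasing. Examples are positive combinations of powers $s^q$ with $1\le q\le p$, and the cost $(b+s)^p-b^p$ of adding to a base load $b\ge0$.

**Theorem 3.** *Let $p>1$, and let $w_1,\dots,w_n$ be costs of degree at most $p$ that are known in advance. With $K=\mathrm e$ and*
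$$
G_t(\lambda)=\sup\{s>0:w_t'(s)\le\lambda^{p-1}\}\qquad(\sup\emptyset=0),
$$
*Algorithm 1 is $\dfrac{\mathrm e^{p-1}-1}{p-1}$-competitive for $\Pi_1$. This ratio is at most $\min\{\frac43,\frac p{p-1}\}\,R_p$.*

By Theorem 1(b), the policy of Theorem 1 attains this same ratio for every $W_p$ without knowing $p$.

Two examples with $n=2$, $\alpha(1)=1$ and $\alpha(2)\in\{0,1\}$ explain our restrictions.

- Some growth condition is needed in Theorem 3. For $w_1(s)=s$ and $w_2(s)=b(s-1)_+$, a finite ratio forces $x(1)=0$. The ratio is then at least $b$.
- Upper bounds on the variables cannot be kept. The bounds $x(t)\le1$ force $x(1)=1$. The ratio for $W_2$ is then at least $d_2/d_1$.

## 4. Speed Scaling

In the model of Yao et al. [14], time is continuous. Release times and deadlines are real numbers, and a job becomes known when it is released. Preemption is allowed. A processor that runs at speed $s(\xi)$ at time $\xi$ uses energy $\int s(\xi)^p\,d\xi$.

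**Corollary 1.** *For every $p>1$, the optimal competitive ratio for single-processor speed scaling with deadlines is $R_p$, for both deterministic and randomized algorithms.*

*Proof.* Take $K=K_p$. Define $f_\lambda$ using a processor of constant speed $\lambda$, and run machine $\mu$ by EDF at speed $\mu$ in continuous time. Let $s(\xi)$ be $c$ times the Lebesgue measure of the set of machines that are busy at time $\xi$. This speed depends only on jobs released by time $\xi$.

Consider any partition of time into slots whose boundaries include all release times and deadlines. The integrals of $s$ over the slots are exactly the output of Algorithm 1. Hence the speed $s$ can accommodate all jobs, and EDF at this speed meets all deadlines. By Jensen's inequality, the offline optimum for the partition equals the continuous optimum. Now let the mesh tend to zero. The slot averages of $s$ converge to $s$ almost everywhere, so Theorem 2(a) and Fatou's lemma give the upper bound.

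Conversely, a continuous-time algorithm applied to an instance of $\Pi$ defines an online policy for $\Pi$. By Jensen's inequality, that policy has no larger cost. Theorem 2(b) gives the lower bound. ∎

As an illustration, take one job of size $1$ with window $[0,1]$. The speed is $s(\xi)=c/(\xi+1/K)$ until time $1-1/K$, and zero afterwards. For $K=K_p$ the energy is exactly $R_p$. The policy finishes early in anticipation of further arrivals.

Consider next $m$ identical processors whose speeds can be set separately. Jobs may be preempted and may migrate, but a job uses at most one processor at a time. The energy is the sum over the processors. Albers, Antoniadis and Greiner [2] gave a $p^p$-competitive algorithm for this problem. Our method gives a bound that is singly exponential in $p$.

**Theorem 4.** *Let $p>1$, and suppose that all release times and deadlines lie on slot boundaries known in advance. There is a deterministic $(2-1/m)^{p-1}R_p$-competitive algorithm for speed scaling on $m$ identical processors with migration.*

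For every $m$, this ratio is below $3.09$ when $p=2$ and below $11.26$ when $p=3$.

## 5. Conclusion

We gave an online policy that follows the taut string to within the optimal factor $\mathrm e$ in every slot, without knowledge of the cost. Changing one parameter of the policy gives the exact competitive ratio for each power cost. The lower bound uses only ascending constraints, so for power costs on one processor, a common deadline is as hard as arbitrary deadlines. We have not determined the exact ratios for the separable costs of Theorem 3, or for $m\ge2$ processors.

## Appendix A. Proofs of Correctness and Optimality

### A.1. Feasibility

The quantities $x_j^\mu(t)$ arise from monotone functions of $\mu$ through finitely many additions, subtractions and comparisons. They are therefore measurable in $\mu$.

**Lemma 3.** *For every capacity profile and every $K>1$, the output of Algorithm 1 is feasible.*

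*Proof.* By Lemma 1, $0\le z(\mu)\le a(\mu)$, so $z(\mu)$ fits at level $\mu$. We recall why EDF then succeeds. Suppose that machine $\mu$ first misses a deadline at the end of slot $t$. Let $l<t$ be the last slot after which no released work due by $t$ was pending, with $l=0$ allowed. Slots $l+1,\dots,t$ are filled to capacity by jobs whose windows lie in $\{l+1,\dots,t\}$, and some of this work remains. This contradicts the fact that $z(\mu)$ fits.

Thus $x_j^\mu$ is supported on $I_j$ and has total $z_j(\mu)$. For $0<\epsilon<b$,
$$
\int_\epsilon^b z_j(\mu)\frac{d\mu}\mu=\int_{b/K}^b a_j(\lambda)\frac{d\lambda}\lambda-\int_{\epsilon/K}^\epsilon a_j(\lambda)\frac{d\lambda}\lambda .
$$
By Lemma 1, the right side tends to $\alpha_j\ln K$ as $\epsilon\to0$ and $b\to\infty$. Hence $x_j$ has total $\alpha_j$. ∎

### A.2. The upper bounds

The bounds on the cost all follow from one inequality.

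**Proposition 2.** *Suppose that $K=\mathrm e$ or that the profile is linear. Then for all $\Lambda>0$,*
$$
\operatorname{Ex}_x(\Lambda)\le\int_0^1L\Big(\frac{\Lambda}{cK^\theta}\Big)\,d\theta. \tag{5}
$$

*Proof.* Since $G_t(\mu)/\mu$ is nondecreasing, the machines with $\mu\le\Lambda/c$ contribute to $x(t)$ at most
$$
c\int_0^{\Lambda/c}G_t(\mu)\frac{d\mu}\mu\le c\,G_t(\Lambda/c)=G_t(\Lambda).
$$
The last equality holds in both of the stated cases. The excess is therefore at most the total contribution of the other machines. Machine $\mu$ does total work $L(\mu/K)-L(\mu)$, and $L$ vanishes at infinity. Hence
$$
\operatorname{Ex}_x(\Lambda)\le c\int_{\Lambda/c}^\infty\big(L(\mu/K)-L(\mu)\big)\frac{d\mu}\mu=c\int_{\Lambda/(cK)}^{\Lambda/c}L(\lambda)\frac{d\lambda}\lambda .
$$
The substitution $\lambda=\Lambda/(cK^\theta)$ gives (5). ∎

Multiply (5) by $\Lambda^{p-2}$, integrate, and apply Lemma 1. For every feasible $y$ we get
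$$
\int_0^\infty\Lambda^{p-2}\operatorname{Ex}_x(\Lambda)\,d\Lambda\le\frac{c^p(K^{p-1}-1)}{p-1}\int_0^\infty\lambda^{p-2}\operatorname{Ex}_y(\lambda)\,d\lambda. \tag{6}
$$
The constant here is $\int_0^1(cK^\theta)^{p-1}d\theta$.

**Proof of Theorem 2(a).** For the linear profile, $W_p(y)=p(p-1)\int_0^\infty\lambda^{p-2}\operatorname{Ex}_y(\lambda)\,d\lambda$. By (4), the constant in (6) equals $(cK)^{p-1}/p=R_p$ when $K=K_p$. ∎

**Proof of Theorem 1.** (a) Let $\mu>\mathrm e\,x^\star(t)/d_t$. By Lemma 2, every job with $t\in I_j$ has $a_j(\mu/\mathrm e)=\alpha_j$, and so $z_j(\mu)=0$. Machine $\mu$ is thus idle in slot $t$. Every other machine does at most $\mu d_t$ work in that slot, and integration against $d\mu/\mu$ gives (a).

(b) For $\phi(s)=(s-\Lambda)_+$, the first inequality is (5) combined with Lemma 2. For linear $\phi$ it is an equality. The general case follows from the approximation (3). The second inequality holds because $\phi(bs)/b$ is nondecreasing in $b>0$.

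(c) Such a policy would be $C^p$-competitive for every $p$. Since $K/\ln K\ge\mathrm e$ for all $K>1$, we have $R_p\ge\mathrm e^{p-1}/p$. This exceeds $C^p$ for large $p$, contradicting Theorem 2(b), which is proved in Section A.3. ∎

**Proof of Theorem 3.** For $b\ge1$, the hypothesis gives $w_t'(bs)\le b^{p-1}w_t'(s)$, and so $G_t(b\lambda)\ge b\,G_t(\lambda)$. It also gives $0<w_t'(s)<\infty$ for $s>0$, so $G_t$ has the required limits. Thus $G$ is a capacity profile. By Fubini's theorem,
$$
w_t(s)=\int_0^\infty\big|\{v\in(0,s):w_t'(v)>\eta\}\big|\,d\eta=(p-1)\int_0^\infty\lambda^{p-2}\big(s-G_t(\lambda)\big)_+\,d\lambda .
$$
Inequality (6) with $K=\mathrm e$ now gives the stated ratio.

Put $v=p-1$. As $R_p\ge\mathrm e^{p-1}/p$, this ratio divided by $R_p$ is at most
$$
g(v):=(1+1/v)(1-\mathrm e^{-v})\le p/(p-1).
$$
The function $g$ tends to $1$ at both $0$ and $\infty$. At a critical point we have $\mathrm e^v=1+v+v^2$, and then $g(v)=1+v/(1+v+v^2)\le4/3$. ∎

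### A.3. Proof of Theorem 2(b)

The proof has three steps.

1. We construct a random input together with a martingale $M$, which will act as a price per unit of work.
2. We use (4) to find a potential whose expectation is almost conserved. It shows that the main term grows without bound, while the effects of starting and stopping the input stay bounded.
3. We express both the online and the offline cost in terms of $M$.

Let $K=K_p$ and $c=1/\ln K$. Fix $H>2$ and take $n$ large. In this section, $O(1)$ denotes a bound that depends only on $p$, and $o(1)$ denotes a quantity that tends to zero as $n\to\infty$ with $p$ and $H$ fixed.

All slots have length $\delta=1/n$. The time left after slot $t$ is $u_t=1-t\delta$. With $A(l,t)=\alpha(l)+\dots+\alpha(t)$, define
$$
h_t:=\max_{1\le l\le t}\frac{A(l,t)}{u_{l-1}},\qquad S_t:=\max_{1\le l\le t}\frac{A(l,t)}{u_{l-1}-u_t}.
$$
The number $h_t$ is the lowest level at which the work released so far fits, and it is nondecreasing in $t$. The number $S_t\ge h_t$ is the one-sided maximal function of the arrival rate.

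**The input.** Let $\sigma=\lceil n/K\rceil$, and put $\alpha(t)=K\delta$ for $t\le\sigma$. Then $S_t=K$ for $t\le\sigma$, and $1\le h_\sigma<1+K\delta<2$. For $t>\sigma$, as long as $h_{t-1}<H$, slot $t$ is of one of two kinds.

- In an *active* slot, $\alpha(t)=Kh_{t-1}\delta$. No earlier arrival is larger, so $S_t=Kh_{t-1}\ge S_{t-1}$.
- In a *silent* slot, $\alpha(t)=0$. Then $h_t=h_{t-1}$ and $S_t<S_{t-1}$.

Given the past, choose between the two kinds at random so that $S_t^{p-1}$ has conditional mean $S_{t-1}^{p-1}$.

For $2\le\lambda\le H$, let $\tau_\lambda$ be the first $t$ with $h_t\ge\lambda$, or $n$ if there is none. Put $\tau=\tau_H$, and release no work after slot $\tau$. Then
$$
M_t:=S_{t\wedge\tau}^{\,p-1}\qquad(1\le t\le n)
$$
is a martingale, where $t\wedge\tau=\min\{t,\tau\}$. For $\sigma\le t\le\tau$,
$$
1\le h_t\le S_t\le K\min\{h_t,H\}. \tag{7}
$$

**The potential.** A server of constant speed $\mu$ that receives all the work has backlog
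$$
Q_t(\mu):=\max_{1\le l\le t}\big(A(l,t)-\mu(u_{l-1}-u_t)\big)_+=\big(Q_{t-1}(\mu)+\alpha(t)-\mu\delta\big)_+ .
$$
This function is nonincreasing in $\mu$ and is positive exactly when $\mu<S_t$. Also, $Q_t(h_t)=h_tu_t$. Define
$$
T_t(\mu):=\min\{u_t,\;Q_t(\mu)/\mu\}.
$$
Then $T_t$ is nonincreasing. It equals $u_t$ for $\mu\le h_t$, equals $Q_t(\mu)/\mu$ for $\mu\ge h_t$, and vanishes for $\mu\ge S_t$. In particular, $T_t(\mu)\le h_tu_t/\mu$.

For $r\in\{1,p\}$ and $\sigma\le t\le\tau$, put
$$
F_t^{(r)}:=\int_0^\infty r\mu^{r-1}T_t(\mu)\,d\mu,\qquad V_t:=M_tF_t^{(1)}-F_t^{(p)}.
$$

**Lemma 4.** *For $r\in\{1,p\}$ and $\sigma<t\le\tau$,*
$$
F_t^{(r)}-F_{t-1}^{(r)}=S_t^{r-1}\big(\alpha(t)\ln K-\delta S_t\big)+\varepsilon_t^{(r)}, \tag{8}
$$
*where $\mathbb E\sum_{\sigma<t\le\tau}|\varepsilon_t^{(r)}|=o(1)$.*

*Proof.* Write $\Delta(\mu)=T_t(\mu)-T_{t-1}(\mu)$.

In a silent slot, $\Delta(\mu)=-\delta$ for $\mu<S_t$, and $\Delta(\mu)=0$ for $\mu\ge S_{t-1}$. In between, $\Delta(\mu)\in[-\delta,0]$. Thus (8) holds with $|\varepsilon_t^{(r)}|\le\delta(S_{t-1}^r-S_t^r)$.

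In an active slot, $\Delta(\mu)$ equals $-\delta$ for $\mu\le h_{t-1}$, equals $\alpha(t)/\mu-\delta$ for $h_t<\mu<S_t$, and vanishes for $\mu\ge S_t$. For $h_{t-1}<\mu\le h_t$, it lies between $-\delta$ and $\alpha(t)/\mu-\delta$, and in this range $\alpha(t)/\mu\le K\delta$. Since $h_{t-1}=S_t/K$,
$$
F_t^{(r)}-F_{t-1}^{(r)}=-\delta S_t^r+\alpha(t)\int_{S_t/K}^{S_t}r\mu^{r-2}\,d\mu+\varepsilon_t^{(r)},
$$
with $|\varepsilon_t^{(r)}|\le K\delta(h_t^r-h_{t-1}^r)$. The integral equals $\ln K$ for $r=1$. By (4), it equals $S_t^{p-1}\ln K$ for $r=p$. This is (8).

By (7), in both cases $|\varepsilon_t^{(r)}|$ is at most a constant depending on $p$ and $H$ times
$$
\delta\big(h_t-h_{t-1}+|M_t-M_{t-1}|\big).
$$
The increments of $h$ sum to at most $KH$. The increments of $M$ are orthogonal, so the Cauchy–Schwarz inequality gives $\mathbb E\sum_t|M_t-M_{t-1}|\le\sqrt n\,(KH)^{p-1}$. As $\delta=1/n$, the lemma follows. ∎

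By (8),
$$
V_t-V_{t-1}=F_{t-1}^{(1)}(M_t-M_{t-1})+M_t\varepsilon_t^{(1)}-\varepsilon_t^{(p)}.
$$
The first term on the right has conditional mean zero. Hence, uniformly in $\lambda\in[2,H]$,
$$
\mathbb E\,V_{\tau_\lambda}=V_\sigma+o(1). \tag{9}
$$

**Lemma 5.** *For $\sigma\le t\le\tau$, we have $0\le V_t\le u_tS_t^p$. There is a constant $\gamma>0$, depending only on $p$, such that $V_t\ge\gamma u_tS_t^p$ whenever $S_t\ge K^{2/3}h_t$.*

*Proof.* We drop the index $t$. For $0<v<u$, the set $\{\mu>0:T(\mu)>v\}$ is an interval from $0$ to a point $b(v)$, and
$$
h\le b(v)\le\min\{S,\;hu/v\}.
$$
Therefore
$$
V=\int_0^\infty T(\mu)\big(S^{p-1}-p\mu^{p-1}\big)\,d\mu=\int_0^u b(v)\big(S^{p-1}-b(v)^{p-1}\big)\,dv .
$$
The last integrand lies in $[0,S^p]$, which proves the first claim. If $S\ge K^{2/3}h$ and $v\ge K^{-1/3}u$, then (7) and the bounds on $b(v)$ give $S/K\le b(v)\le K^{-1/3}S$. We may thus take $\gamma=(1-K^{-1/3})(1-K^{-(p-1)/3})/K$. ∎

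Define
$$
P:=\mathbb E\sum_{t=1}^n\delta\,S_{t\wedge\tau}^{\,p},\qquad J:=\mathbb E\sum_{t=1}^nM_t\,\alpha(t).
$$

**Lemma 6.** *There is a constant $\gamma'>0$, depending only on $p$, such that for all sufficiently large $n$,*
$$
\gamma'\ln(H/2)\le P\le J\ln K+O(1).
$$

*Proof.* We have $S_\sigma=K$, $h_\sigma=1+o(1)$ and $u_\sigma=1-1/K+o(1)$. Lemma 5 gives
$$
\gamma(1-1/K)K^p-o(1)\le V_\sigma\le K^p.
$$

For the lower bound, note that $S_{\tau_\lambda}\le Kh_{\tau_\lambda-1}\le K\lambda$. By (9) and Lemma 5, for large $n$,
$$
\mathbb E\,u_{\tau_\lambda}\ge\tfrac12\gamma(1-1/K)\,\lambda^{-p}\qquad(2\le\lambda\le H).
$$
Every slot $t>\tau_\lambda$ has $S_{t\wedge\tau}\ge h_{t\wedge\tau}\ge\lambda$. Hence $P\ge\int_2^Hp\lambda^{p-1}\,\mathbb E\,u_{\tau_\lambda}\,d\lambda$, which proves the lower bound.

For the upper bound, we split the slots into three groups.

- The slots $t\le\sigma$ contribute at most $K^p$ to $P$.
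- For the slots $\sigma<t\le\tau$, sum (8) with $r=p$, and use $F_\tau^{(p)}\ge0$ and $F_\sigma^{(p)}\le K^p$. These slots contribute at most $J\ln K+K^p+o(1)$.
- The slots $t>\tau$ contribute $\mathbb E[u_\tau S_\tau^p]$.

It remains to bound the last term. If $u_\tau<\sqrt\delta$, then $u_\tau S_\tau^p\le\sqrt\delta\,(KH)^p=o(1)$. Otherwise $\tau<n$, so slot $\tau$ is active and $S_\tau=Kh_{\tau-1}$. Moreover,
$$
h_\tau\le h_{\tau-1}+\alpha(\tau)/u_\tau\le h_{\tau-1}\big(1+K\sqrt\delta\big).
$$
For large $n$ this gives $S_\tau\ge K^{2/3}h_\tau$, and so $u_\tau S_\tau^p\le V_\tau/\gamma$. Since $V_\tau\ge0$ always, (9) yields $\mathbb E[u_\tau S_\tau^p]\le K^p/\gamma+o(1)$. ∎

**The online cost.** Let $x$ be the output of any online policy. The value $x(t)$ depends only on $\alpha(1),\dots,\alpha(t)$ and on the policy's own random choices, which are independent of the input. The martingale property and the equality constraint of $\Pi$ give
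$$
\mathbb E\sum_tM_t\,x(t)=\mathbb E\Big[M_n\sum_tx(t)\Big]=\mathbb E\Big[M_n\sum_t\alpha(t)\Big]=J.
$$
Apply the tangent inequality $s^p\ge pv^{p-1}s-(p-1)v^p$ with $s=x(t)/\delta$ and $v=cS_{t\wedge\tau}$. By Lemma 6 and $c\ln K=1$,
$$
\mathbb E\,W_p(x)\ge p\,c^{p-1}J-(p-1)c^pP\ge c^{p-1}J-O(1). \tag{10}
$$

**The offline cost.** The work released in the slots with $h_t\le\lambda$ fits at level $\lambda$. Hence $L(\lambda)\le\sum_{t:h_t>\lambda}\alpha(t)$, and Lemma 2 gives
$$
W_p(x^\star)=p(p-1)\int_0^\infty\lambda^{p-2}L(\lambda)\,d\lambda\le p\sum_t\alpha(t)\,h_t^{p-1}.
$$
The terms with $t\le\sigma$ sum to $O(1)$. In the other terms, replacing $h_t$ by $h_{t-1}$ changes the sum by at most $p\,\delta(KH)^p=o(1)$, because $\alpha(t)\le KH\delta$ and $h$ is nondecreasing. In an active slot, $h_{t-1}^{p-1}=K^{1-p}M_t$. Therefore
$$
\mathbb E\,W_p(x^\star)\le p\,K^{1-p}J+O(1). \tag{11}
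$$

If the policy is $R$-competitive, (10) and (11) give
$$
c^{p-1}J-O(1)\le R\,\big(pK^{1-p}J+O(1)\big).
$$
By Lemma 6, we can make $J$ arbitrarily large by choosing first $H$ and then $n$ large. Thus $R\ge(cK)^{p-1}/p=R_p$. ∎

### A.4. Proof of Theorem 4

Put $\kappa=2-1/m$ and $K=K_p$. We use two known results.

- Job sizes $z$ can be scheduled on $m$ processors of speed $\lambda$ if and only if $z(D)\le\lambda\rho(D)$ for all $D$, where
$$\rho(D)=\sum_td_t\min\big\{m,\;|\{j\in D:t\in I_j\}|\big\}.$$
This is the cut condition in the flow formulation of Horn [10].
- If the jobs can be scheduled on $m$ processors of speed $\lambda$, then preemptive EDF meets all deadlines on $m$ processors of speed $\kappa\lambda$ (Phillips et al. [12]).

Define $a_j$, $L$ and $z_j$ from (1) and (2) with $\rho_\lambda=\lambda\rho$. The function $\rho$ is nondecreasing and submodular, so Proposition 1 and the first assertion of Lemma 1 hold with the same proofs. Capping at $\lambda$ the speeds $s_i(\xi)$ of any feasible schedule shows that
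$$
L(\lambda)\le\sum_i\int\big(s_i(\xi)-\lambda\big)_+\,d\xi. \tag{12}
$$

Machine $\mu$ now has $m$ processors of speed $\kappa\mu$, and it completes the sizes $z(\mu)$ in time by EDF. At each instant, number its busy processors first. Let $v_i^\mu(t)\le\kappa\mu d_t$ be the work of its $i$th processor in slot $t$. This quantity is nonincreasing in $i$. For every set $D$ of jobs,
$$
\sum_{j\in D}x_j^\mu(t)\le\sum_{i\le\min\{|D|,m\}}v_i^\mu(t),
$$
with equality when $D=[N]$.

Define $x_j(t)$ and $v_i(t)$ by integrating against $c\,d\mu/\mu$. As in Lemma 3, $x_j$ has total $\alpha_j$. The inequalities above are preserved, so $(x_j(t))_j$ is majorized by $(v_i(t))_i$ after padding with zeros. By Rado's theorem [11], the first vector is a convex combination of permutations of the second. Run processor $i$ at speed $v_i(t)/d_t$, and use each permutation as the assignment of jobs to processors for the corresponding fraction of slot $t$. This is a feasible online schedule.

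The machines with $\mu\le\Lambda/(\kappa c)$ contribute at most $\Lambda d_t$ to each $v_i(t)$. The proof of Proposition 2 therefore gives
$$
\sum_{i,t}\big(v_i(t)-\Lambda d_t\big)_+\le\int_0^1L\Big(\frac{\Lambda}{\kappa cK^\theta}\Big)\,d\theta .
$$
Multiply by $p(p-1)\Lambda^{p-2}$, integrate over $\Lambda$, and use (12). The energy is at most $\int_0^1(\kappa cK^\theta)^{p-1}d\theta=\kappa^{p-1}R_p$ times that of any feasible schedule. ∎
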